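# A short convergence proof for regularized modified output least-squares identification in saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the main convergence theorem of Jadamba, Khan, Richards and Sama (2020 *Inverse Problems* **36**) on parameter identification through regularized saddle point problems. As in that theorem, the forms are continuous, the leading form is symmetric and nonnegative, the direct problem has unique and uniformly bounded solutions, and the feasible set is bounded in a compactly embedded Hilbert space. No inf-sup condition is assumed. We show that the regularized objective differs from the original one by $O(\kappa+\varepsilon+\delta)$, uniformly on the feasible set. Here $\kappa$ and $\varepsilon$ are the regularization parameters, $\delta\le1$ is the measurement error, and the error in the right-hand side is at most $\varepsilon$. The estimate comes from factoring a difference of two squares, and subsequential convergence of the minimizers follows by compactness.

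Keywords: saddle point problems, parameter identification, elliptic regularization, modified output least-squares, uniform convergence

## 1. Introduction

Throughout, $V$ and $Q$ denote real Hilbert spaces, and the unknown parameter ranges over a nonempty, closed, convex, bounded subset $A$ of a real Banach space $B$. We fix functionals $f\in V^*$ and $g\in Q^*$, a bilinear form $b:V\times Q\to\mathbb R$, and a trilinear form $a:B\times V\times V\to\mathbb R$ with $a(\ell,u,v)=a(\ell,v,u)$. For $\ell\in A$, the direct problem asks for $(u,p)=(u(\ell),p(\ell))\in V\times Q$ with

$$a(\ell,u,v)+b(v,p)=f(v),\quad\text{for every }v\in V,\tag{1.1a}$$

$$b(u,q)=g(q),\quad\text{for every }q\in Q.\tag{1.1b}$$

The inverse problem is to recover $\ell$ from a measurement of $(u,p)$. The conditions on the forms are, with positive constants $\varsigma_0$ and $\kappa_0$,

$$|a(\ell,u,v)|\le\varsigma_0\|\ell\|_B\|u\|_V\|v\|_V,\quad\text{for all }\ell\in B,\ u,v\in V,\tag{1.2a}$$

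$$a(\ell,v,v)\ge0,\quad\text{for all }\ell\in A,\ v\in V,\tag{1.2b}$$

$$|b(v,q)|\le\kappa_0\|v\|_V\|q\|_Q,\quad\text{for all }v\in V,\ q\in Q.\tag{1.2c}$$

These conditions do not make (1.1) stable, so it is regularized. Let $s:V\times V\to\mathbb R$ and $c:Q\times Q\to\mathbb R$ be continuous and coercive bilinear forms, not necessarily symmetric. Given $\varepsilon>0$ and approximations $f_\nu\in V^*$ and $g_\nu\in Q^*$ of $f$ and $g$, we write $\sigma=(\varepsilon,\nu)$ and seek $(u_\sigma,p_\sigma)\in V\times Q$ with

$$a(\ell,u_\sigma,v)+\varepsilon s(u_\sigma,v)+b(v,p_\sigma)=f_\nu(v),\quad\text{for every }v\in V,\tag{1.3a}$$

$$b(u_\sigma,q)-\varepsilon c(p_\sigma,q)=g_\nu(q),\quad\text{for every }q\in Q.\tag{1.3b}$$

The motivating application is elasticity imaging, where $\ell$ is the shear modulus of a tissue, $u$ is the displacement, and $p$ is the pressure. System (1.1) then models an incompressible medium, and (1.3) without the term in $s$ models a nearly incompressible one.

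Fitting the data in a parameter-dependent energy gives the modified output least-squares (MOLS) functional. It was used by Knowles [1] for scalar equations, by Gockenbach and Khan [2] for abstract coercive problems, and by Jadamba *et al* [3] for saddle point problems. Clason, Khan, Sama and Tammer [4] combined it with elliptic regularization and proved convergence for noncoercive variational problems. The result that concerns us is theorem 2.2 of Jadamba, Khan, Richards and Sama [5], which says that MOLS minimizers constrained by (1.3) converge, along a subsequence, to a MOLS minimizer constrained by (1.1).

The proof in [5] follows the states. It bounds the regularized solutions, extracts a weakly convergent subsequence, identifies its limit, and shows that the objective values converge along it. It then treats the states of a comparison parameter, for which it also proves strong convergence. The existence of minimizers needs a separate argument of the same kind.

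We never pass to the limit in the states. The difference between the regularized and the exact state is bounded, and its image under the saddle point operator is $O(\varepsilon)$. Since the MOLS functional is the quadratic form of this self-adjoint operator, these two facts already make the objectives uniformly close. Under the hypotheses of [5], this proves the whole theorem, gives a rate for the objectives, and removes the requirement $\delta/\varepsilon\to0$ on the measurement error.

The ingredients are classical. Reversing the sign of the pressure test function is standard for mixed problems [6]. The bound on the regularized states is the basic estimate of Browder–Tikhonov (or Lavrentiev) regularization [7, 8], and a form of it appears as (2.10) in [5]. Under kernel coercivity and the inf-sup condition, $O(\varepsilon)$ estimates for the states themselves are well known [6, 9]. The passage from uniform convergence to convergence of minimizers is also standard [10]. Our contribution is the observation that these tools give the uniform estimate (2.4) below, which replaces all the limit arguments for the states. We have not found this estimate in the MOLS literature.

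The note has four sections. Section 2 formulates the optimization problems and proves the convergence theorem. Section 3 shows by an example that the order of the estimate is optimal, and section 4 contains closing remarks.

## 2. Convergence of the modified output least squares

Let $H$ be a Hilbert space that is compactly embedded in $B$ and contains $A$. For a measurement $(\bar z,\hat z)\in V\times Q$, the MOLS problem is

$$\min_{\ell\in A}J(\ell):=\frac12a(\ell,u(\ell)-\bar z,u(\ell)-\bar z)+b(u(\ell)-\bar z,p(\ell)-\hat z).\tag{2.1}$$

The available data $f_\nu$, $g_\nu$ and $(\bar z_\delta,\hat z_\delta)\in V\times Q$ have noise levels $\nu,\delta\ge0$, in the sense that

$$\max\{\|f_\nu-f\|_{V^*},\|g_\nu-g\|_{Q^*}\}\le\nu,\qquad\max\{\|\bar z_\delta-\bar z\|_V,\|\hat z_\delta-\hat z\|_Q\}\le\delta.\tag{2.2}$$

For $\tau=(\kappa,\varepsilon,\nu,\delta)$ with $\kappa\ge0$ and $\varepsilon>0$, the regularized MOLS problem is

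$$\begin{aligned}\min_{\ell\in A}J_\tau(\ell):={}&\frac12a(\ell,u_\sigma-\bar z_\delta,u_\sigma-\bar z_\delta)+b(u_\sigma-\bar z_\delta,p_\sigma-\hat z_\delta)\\&+\frac\varepsilon2s(u_\sigma-\bar z_\delta,u_\sigma-\bar z_\delta)-\frac\varepsilon2c(p_\sigma-\hat z_\delta,p_\sigma-\hat z_\delta)+\kappa\|\ell\|_H^2,\end{aligned}\tag{2.3}$$

where $(u_\sigma,p_\sigma)$ solves (1.3) for the parameter $\ell$.

Parts (i) and (iii) of the next result contain theorem 2.2 of [5].

**Theorem 2.1.** *Suppose that (1.2) holds, that $A$ is bounded in $H$, and that (1.1) has a unique solution for every $\ell\in A$, with $\{(u(\ell),p(\ell)):\ell\in A\}$ bounded in $V\times Q$. Then:*

*(i) For every $\tau$, system (1.3) is uniquely solvable for all $\ell\in A$, and problem (2.3) has a solution $\ell_\tau$.*

*(ii) There is a constant $C$, independent of $\tau$ and of the noisy data, such that*

$$\sup_{\ell\in A}|J_\tau(\ell)-J(\ell)|\le C(\kappa+\varepsilon+\delta),\quad\text{whenever }\nu\le\varepsilon\text{ and }\delta\le1.\tag{2.4}$$

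*(iii) Let $\tau_n\to0$ with $\nu_n\le\varepsilon_n$ for all large $n$, as happens when $\nu_n/\varepsilon_n\to0$. Then every sequence $\{\ell_{\tau_n}\}$ of solutions of (2.3) has a subsequence converging in $B$, and the limit of any such subsequence solves (2.1).*

**Proof.** On the Hilbert space $X=V\times Q$, define bounded operators $M_\ell$ and $R$ by

$$\langle M_\ell(u,p),(v,q)\rangle=a(\ell,u,v)+b(v,p)+b(u,q),\qquad\langle R(u,p),(v,q)\rangle=s(u,v)-c(p,q).$$

The operator $M_\ell$ is self-adjoint. By (1.2a) and (1.2c), the map $\ell\mapsto M_\ell$ is bounded and continuous on $A$ in the operator norm. Let $F,F_\nu\in X$ represent $(f,g)$ and $(f_\nu,g_\nu)$, and put $z=(\bar z,\hat z)$ and $z_\delta=(\bar z_\delta,\hat z_\delta)$. For $x=(u,p)$ and $x_\sigma=(u_\sigma,p_\sigma)$, systems (1.1) and (1.3) become

$$M_\ell x=F,\qquad(M_\ell+\varepsilon R)x_\sigma=F_\nu.\tag{2.5}$$

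With $w=x-z$ and $w_\tau=x_\sigma-z_\delta$, the objectives are

$$J(\ell)=\tfrac12\langle M_\ell w,w\rangle,\qquad J_\tau(\ell)=\Phi_\tau(\ell)+\kappa\|\ell\|_H^2,\quad\text{where }\Phi_\tau(\ell):=\tfrac12\langle(M_\ell+\varepsilon R)w_\tau,w_\tau\rangle.$$

(i) Let $m>0$ be a common coercivity constant of $s$ and $c$. By (1.2b),

$$\langle(M_\ell+\varepsilon R)(v,q),(v,-q)\rangle=a(\ell,v,v)+\varepsilon s(v,v)+\varepsilon c(q,q)\ge m\varepsilon\|(v,q)\|^2.$$

The Lax–Milgram lemma says that a bounded operator $T$ with $\langle Ty,y\rangle\ge\alpha\|y\|^2$ for some $\alpha>0$ has an inverse of norm at most $1/\alpha$. We apply it to $M_\ell+\varepsilon R$ followed by the reflection $(v,q)\mapsto(v,-q)$, and find that $M_\ell+\varepsilon R$ is invertible with

$$\|(M_\ell+\varepsilon R)^{-1}\|\le\frac1{m\varepsilon}.\tag{2.6}$$

Inversion is continuous, so $x_\sigma$ and $\Phi_\tau$ are continuous functions of $\ell\in A$ in the norm of $B$. Closed balls of $H$ are compact in $B$, since they are weakly compact and the embedding is compact. Hence $A$ is compact in $B$, and $\|\cdot\|_H$ is lower semicontinuous on it. Therefore $J_\tau$ attains its minimum.

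(ii) All $O(\cdot)$ bounds below are in norm and are uniform in $\ell\in A$, in $\tau$, and in the noisy data. By hypothesis, $x=O(1)$. Subtracting the equations in (2.5) and using $\nu\le\varepsilon$, we get

$$(M_\ell+\varepsilon R)(x_\sigma-x)=F_\nu-F-\varepsilon Rx=O(\varepsilon).$$

By (2.6), $x_\sigma-x=O(1)$, and the same equation then gives $M_\ell(x_\sigma-x)=O(\varepsilon)$. Since $z_\delta-z=O(\delta)$ and $\delta\le1$, it follows that $w$ and $w_\tau$ are $O(1)$ and that $M_\ell(w_\tau-w)=O(\varepsilon+\delta)$. Because $M_\ell$ is self-adjoint, the difference of its quadratic forms factors:

$$2\big(\Phi_\tau(\ell)-J(\ell)\big)=\langle M_\ell(w_\tau-w),w_\tau+w\rangle+\varepsilon\langle Rw_\tau,w_\tau\rangle=O(\varepsilon+\delta).\tag{2.7}$$

Adding $\kappa\|\ell\|_H^2=O(\kappa)$ proves (2.4).

(iii) By (2.7), $J$ is the uniform limit of the continuous functions $\Phi_{\tau_n}$, so it is continuous on $A$. By (2.4) and the minimality of $\ell_{\tau_n}$, for all large $n$,

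$$J(\ell_{\tau_n})\le J(\ell)+2C(\kappa_n+\varepsilon_n+\delta_n),\quad\text{for every }\ell\in A.\tag{2.8}$$

As $A$ is compact, $\{\ell_{\tau_n}\}$ has a subsequence converging in $B$. If $\bar\ell\in A$ is the limit of any such subsequence, then (2.8) gives $J(\bar\ell)\le J(\ell)$ for every $\ell\in A$. $\square$

**Remark 2.2.** The limit $\tau\to0$ includes $\kappa\to0$. This is also used in the proof in [5], although $\kappa$ is not repeated in the list (2.6) of that paper. If instead $\kappa_n\to\kappa_*>0$, with the other parameters as in (iii), then (2.7) shows that $J_{\tau_n}$ converges uniformly to the lower semicontinuous function $J+\kappa_*\|\cdot\|_H^2$. The argument for (iii) then shows that the limits minimize this function.

**Remark 2.3.** The coercivity of $s$ enters only through (2.6). If $a(\ell,\cdot,\cdot)$ is coercive on $V$, uniformly for $\ell\in A$, then (2.6) holds for $s=0$ and $\varepsilon\le1$ with a possibly smaller $m$. For such $\varepsilon$, the theorem therefore also covers the formulation without $s$ that is used in nearly incompressible elasticity.

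For attainable data, (2.8) also controls the displacement produced by the identified parameter.

**Corollary 2.4.** *In addition to the hypotheses of theorem 2.1, suppose that $\bar z=u(\ell^\dagger)$ for some $\ell^\dagger\in A$. Suppose also that there is $\varsigma_1>0$ with $a(\ell,v,v)\ge\varsigma_1\|v\|_V^2$ whenever $\ell\in A$ and $b(v,\cdot)=0$. Then, for $\nu\le\varepsilon$ and $\delta\le1$, every solution $\ell_\tau$ of (2.3) satisfies*

$$\|u(\ell_\tau)-\bar z\|_V^2\le\frac{4C}{\varsigma_1}(\kappa+\varepsilon+\delta).$$

**Proof.** By (1.1b), $b(u(\ell)-\bar z,\cdot)=0$ for every $\ell\in A$. Thus $J(\ell)\ge\frac{\varsigma_1}2\|u(\ell)-\bar z\|_V^2$ and $J(\ell^\dagger)=0$. Estimate (2.4) and the minimality of $\ell_\tau$ give $J(\ell_\tau)\le J(\ell^\dagger)+2C(\kappa+\varepsilon+\delta)$, which is the claim. $\square$

## 3. An analytical example

Take $V=Q=B=H=\mathbb R$, $A=[1,2]$ and $a(\ell,u,v)=\ell uv$, and let each of $b$, $s$ and $c$ be the product of its two arguments. Choose $f=f_\nu=0$, $g(q)=g_\nu(q)=q$, $z=(0,0)$ and $z_\delta=(0,-\delta)$. The solution of (1.1) is $(1,-\ell)$, so the hypotheses of theorem 2.1 hold. The solution of (1.3) is

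$$u_\sigma=\frac1{1+\varepsilon(\ell+\varepsilon)},\qquad p_\sigma=-(\ell+\varepsilon)u_\sigma.$$

Substitution gives

$$J(\ell)=-\frac\ell2,\qquad J_\tau(\ell)=-\frac{\ell+\varepsilon}{2(1+\varepsilon(\ell+\varepsilon))}+\delta-\frac{\varepsilon\delta^2}2+\kappa\ell^2.$$

In particular,

$$J_\tau(2)-J(2)=4\kappa+\tfrac32\varepsilon+\delta+O(\varepsilon^2+\varepsilon\delta^2),$$

so the order of (2.4) cannot be improved in any of the three parameters.

The example also shows that $\kappa\to0$ is needed in theorem 2.1(iii). For $\kappa=1$ we have $J_\tau'(\ell)\ge2\ell-\frac12>0$ on $A$. Hence $\ell_\tau=1$ for all $\varepsilon$ and $\delta$, whereas the only solution of (2.1) is $\ell=2$.

## 4. Concluding remarks

The convergence theorem of [5] reduces to the resolvent bound (2.6), the identity (2.7), and the compactness of the feasible set. The proof uses neither the convexity of $A$ nor that of the objective. The rate in (2.4) concerns objective values, and we make no claim about the rate at which $\ell_\tau$ converges in $B$. Such a rate would require a stability estimate for the inverse problem, which the present hypotheses do not supply.

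## References

[1] Knowles I 2001 Parameter identification for elliptic problems *J. Comput. Appl. Math.* **131** 175–94

[2] Gockenbach M S and Khan A A 2007 An abstract framework for elliptic inverse problems: part 1. An output least-squares approach *Math. Mech. Solids* **12** 259–76

[3] Jadamba B, Khan A A, Rus G, Sama M and Winkler B 2014 A new convex inversion framework for parameter identification in saddle point problems with an application to the elasticity imaging inverse problem of predicting tumor location *SIAM J. Appl. Math.* **74** 1486–510

[4] Clason C, Khan A A, Sama M and Tammer C 2018 Contingent derivatives and regularization for noncoercive inverse problems (arXiv:1802.05062)

[5] Jadamba B, Khan A A, Richards M and Sama M 2020 A convex inversion framework for identifying parameters in saddle point problems with applications to inverse incompressible elasticity *Inverse Problems* **36** (7), doi:10.1088/1361-6420/ab8482

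[6] Brezzi F and Fortin M 1991 *Mixed and Hybrid Finite Element Methods* (New York: Springer)

[7] Alber Y and Ryazantseva I 2006 *Nonlinear Ill-Posed Problems of Monotone Type* (Dordrecht: Springer)

[8] Boţ R I and Hofmann B 2016 Conditional stability versus ill-posedness for operator equations with monotone operators in Hilbert space *Inverse Problems* **32** 125003

[9] Bercovier M 1978 Perturbation of mixed variational problems. Application to mixed finite element methods *RAIRO Anal. Numér.* **12** 211–36

[10] Dal Maso G 1993 *An Introduction to Γ-Convergence* (Boston: Birkhäuser)
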